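\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pair}[1]{(\!(#1)\!)_\alpha}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\title{A Short Proof of Constructive Universal Approximation\\
on Hilbert Spaces via Ridgelet Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
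Sonoda, Galimberti, Xu, Ishikawa, and Ikeda proved that a continuous map
between separable Hilbert spaces can be approximated on any compact set by an
integral network with an explicit ridgelet coefficient, for every continuous
non-polynomial activation of polynomial growth. For Lipschitz activations,
sampling $N$ neurons from the coefficient adds a uniform error of order
$N^{-1/2}$. We give a short, self-contained proof of the whole theorem, with
the same coefficient and the same sampled network. The integral representation
follows from two applications of Fubini's theorem. The sampling bound follows
from one induction on the width, closed by the parallelogram law, in place of
separate symmetrization, Rademacher comparison, and moment estimates. Both
arguments treat scalar and Hilbert-valued outputs together, and the constant
$8$ in the error bound improves to $4\sqrt2$.
\end{abstract}

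\noindent\textbf{Keywords.} Ridgelet transform; universal approximation;
operator learning; homogeneous measure; Barron-type bound.
\par\smallskip
\noindent\textbf{Mathematics Subject Classification (2020).}
41A30, 42C40, 46G12, 68T07.

\section{Introduction}

We simplify the proof of the constructive universal approximation theorem of
Sonoda et al.\ \cite[Theorem~6.8]{SGXII}. No result of that paper and no
inequality from empirical process theory is assumed.

\subsection{From spectral densities to sampled networks}

The theorem turns a continuous target $f$ on a Hilbert space into a network in
three stages. First, $f$ is approximated on a compact set by a Fourier integral
$f_g$ with a smooth density $g$. Second, $f_g$ is written exactly as an integral
of neurons $\sigma(\langle a,x\rangle-b)$ against a coefficient $\gamma_g(a,b)$
computed from $g$. Third, this integral is replaced by an average of $N$ random
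neurons.

The first stage rests on the Stone--Weierstrass theorem, and most of the work
lies in the other two. In the second, the activation may be unbounded, so its
Fourier transform is only a distribution. In the third, the error is a supremum
over inputs of a Hilbert norm, and the bound may involve neither dimensions nor
covering numbers.

\subsection{Main results}

The approximation theorem is Theorem~\ref{thm:main} below. Its proof is
shortened at the two difficult stages.

\paragraph{Integral representation.}
We integrate the coefficient over the directions while holding the
preactivation $t=\langle a,x\rangle-b$ fixed. Homogeneity of the direction
measure evaluates this integral as $k_\rho(t)f_g(x)$, with a Schwartz function
$k_\rho$ determined by the filter. Integrating against $\sigma(t)$ then gives
the representation (Theorem~\ref{thm:representation}).

\paragraph{Approximation rate.}
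We add an arbitrary linear functional to the sampling error before maximizing.
One more sample then costs no more than an average of four shifts of this
functional. Induction on the width gives the uniform Hilbert-valued bound
(Lemma~\ref{lem:induction} and Theorem~\ref{thm:rate}).

\paragraph{Scope.}
We obtain every assertion of \cite[Theorem~6.8]{SGXII} under its original
hypotheses. The representation, moment, and sampling statements behind it
\cite[Theorems~4.5(iii), 6.6, and 6.5]{SGXII} are also proved in their original
generality. The Plancherel identity and the frame operator studied in
\cite{SGXII} are separate results, which we neither use nor reprove.

\subsection{Related work}

Ridgelet representations of networks go back to Murata \cite{Murata} and
Cand\`es \cite{Candes}, and to Sonoda and Murata \cite{SM} for unbounded
activations. Qualitative universality with infinite-dimensional inputs is known
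in wider settings \cite{CST,Ismailov}. The direction measure and the coefficient
used here are those of \cite{SGXII}. We also keep that paper's elementary
arguments for the properties of the measure, the existence of a filter, the
decay in the bias, and the approximation of characters by spectral bumps.

For the universality theorem, the representation is proved in \cite{SGXII} by
passing the Fourier transform of $\sigma$ through a Bochner integral in a space
of $C^m$ test functions. The direction average that we use instead occurs in a
separate Sobolev theory \cite[Theorem~5.10]{SGXII}, where it is identified
almost everywhere by Fourier uniqueness. Here it is read off pointwise from the
formula for the coefficient.

Sampling an integral representation is the method of Barron \cite{Barron}. The
uniform Hilbert-valued bound in \cite{SGXII} combines symmetrization with a
two-coordinate comparison akin to Maurer's vector contraction inequality
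\cite{Maurer}. Foster, Sekhari, and Sridharan \cite{FSS} bound similar
vector-valued sums through that inequality. Our induction merges these steps,
using three known ideas: the two-point argument from the proofs of contraction
inequalities \cite{MZ,Maurer}, the resampling identity from algorithmic
stability \cite{BE}, and the square-root potential from online linear
optimization \cite{ABRT}. The increment bound by which we apply it to neurons
comes from the proof of \cite[Theorem~6.5]{SGXII}.

\subsection{Notation and organization}

Inputs lie in a separable real Hilbert space $\cH$ of infinite dimension, and
outputs in a separable complex Hilbert space $\cY$, possibly $\C$. Vector-valued
integrals are Bochner integrals. We write
$\|f\|_K=\sup_{x\in K}\|f(x)\|$ and
$h^\sharp(\omega)=\int_\R h(t)e^{-it\omega}\,\dd t$. Besides basic integration
theory and Fourier analysis of Schwartz functions, we use the theorems of
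Stone--Weierstrass and Dini and one fact about distributions: a tempered
distribution whose Fourier transform is supported in $\{0\}$ is a polynomial
(see \cite[Theorems~6.24 and~6.25]{Rudin}).

Sections~\ref{sec:networks} and~\ref{sec:measure} introduce the networks, the
direction measure, and the filters. Section~\ref{sec:representation} proves the
representation. Section~\ref{sec:approximation} proves the rate and the main
theorem, and Section~\ref{sec:discussion} compares the two proofs.

\section{Networks on a Hilbert space}
\label{sec:networks}

This section recalls the finite, integral, and sampled networks that appear in
the theorem. The activation $\sigma$ is always continuous.

\begin{dfn}[Finite-width and integral networks]
A network of width $N$ is a function
$\sum_{j=1}^Nv_j\sigma(\langle a_j,\cdot\rangle-b_j)$ with $v_j\in\cY$ and
$(a_j,b_j)\in\cH\times\R$. A $\cY$-valued Borel measure $\Gamma$ of finite
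variation on $\cH\times\R$ gives the integral network
\[
 S_\sigma[\Gamma](x)=\int\sigma(\langle a,x\rangle-b)\,\Gamma(\dd a,\dd b),
\]
provided the integral converges absolutely.
\end{dfn}

\begin{dfn}[Sampled network]
\label{def:sampled}
Write $\Gamma=Vhp$ in polar form: $V$ is the total variation, $p$ is a
probability measure, and $\|h\|=1$. For independent
$\theta_j=(a_j,b_j)$ with law $p$, put
\[
 f_N(x)=\frac VN\sum_{j=1}^Nh(\theta_j)\,\sigma(\langle a_j,x\rangle-b_j),
 \qquad
 M_2^2=\int(\|a\|^2+b^2)\,\dd p .
\]
If $V=0$, put $f_N=0$ and $M_2=0$.
\end{dfn}

When $\Gamma=\gamma\lambda$ for a positive measure $\lambda$, these data are
$V=\|\gamma\|_{L^1(\lambda)}$, $p=\|\gamma\|\lambda/V$, and
$h=\gamma/\|\gamma\|$ on $\{\gamma\ne0\}$.

\section{The direction measure and the filters}
\label{sec:measure}

We verify the three properties of the direction measure that the proof needs.
We then express the reconstruction constant as an ordinary integral.

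\subsection{The Gaussian mixture}

Fix $\alpha>0$ and a centred Gaussian vector $X$ in $\cH$ with an injective
trace-class covariance $P$. Thus $X=\sum_j\sqrt{p_j}Z_je_j$, where $(e_j)$ is an
orthonormal basis, $p_j>0$, $\sum_jp_j<\infty$, and the $Z_j$ are independent
standard normal variables. Define
\[
 \nu_\alpha(E)=\int_0^\infty\PP(\sqrt{2s}\,X\in E)\,s^{\alpha/2-1}\,\dd s,
 \qquad
 \lambda_\alpha=\nu_\alpha\otimes\dd b .
\]

\begin{lem}[Homogeneity and mass of balls]
\label{lem:measure}
Every open ball has positive and finite $\nu_\alpha$-measure. For $\omega\ne0$
and Borel $G$, either nonnegative or integrable,
\begin{equation}
 \int G(\omega a)\,\nu_\alpha(\dd a)=|\omega|^{-\alpha}\int G\,\dd\nu_\alpha .
 \label{eq:homogeneity}
\end{equation}
\end{lem}

\begin{proof}
Symmetry of $X$ and the substitution $s\mapsto\omega^2s$ give
\eqref{eq:homogeneity}. For an integer $n>\alpha$, the first $n$ coordinates of
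$X$ have a bounded joint density, so
$\PP(\sqrt{2s}\|X\|\le R)\le\min\{1,C_Rs^{-n/2}\}$. This is integrable against
$s^{\alpha/2-1}\dd s$, which proves finiteness.

Given $\xi\in\cH$ and $\delta>0$, choose a projection $\Pi$ onto finitely many
coordinates with $\EE\|(1-\Pi)(X-\xi)\|^2<\delta^2$. The events
$\|(1-\Pi)(X-\xi)\|<\delta$ and $\|\Pi(X-\xi)\|<\delta$ are independent and have
positive probability. Hence the law of $X$ charges every ball, and so do its
dilates and $\nu_\alpha$.
\end{proof}

\subsection{Band-pass filters}

A \emph{band-pass filter} is a nonzero real Schwartz function $\rho$ with
$\rho^\sharp\in C_c^\infty(\R\setminus\{0\})$. Associate with it the function
\begin{equation}
 k_\rho(t)=\frac1{2\pi}\int_\R
 \rho^\sharp(-\omega)|\omega|^{-\alpha}e^{-i\omega t}\,\dd\omega,
 \qquad\text{so that}\qquad
 k_\rho^\sharp=|\cdot|^{-\alpha}\rho^\sharp .
 \label{eq:kernel}
\end{equation}
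The multiplier $|\cdot|^{-\alpha}$ is even, positive, and smooth away from zero,
so $\rho\mapsto k_\rho$ is a bijection of the band-pass filters. For $\sigma$ of
polynomial growth, the reconstruction constant of \cite{SGXII} is
\begin{equation}
 \pair{\sigma,\rho}
 :=\frac1{2\pi}\bigl\langle\sigma^\sharp,
   \rho^\sharp(-\,\cdot\,)|\cdot|^{-\alpha}\bigr\rangle
 =\int_\R\sigma(t)k_\rho(t)\,\dd t .
 \label{eq:constant}
\end{equation}
The last equality is the definition of the distribution $\sigma^\sharp$.

\begin{lem}[Existence of a normalized filter]
\label{lem:filter}
If $\sigma:\R\to\R$ has polynomial growth and is not a polynomial, then
$\pair{\sigma,\rho}=1$ for some band-pass filter $\rho$.
\end{lem}

\begin{proof}
Otherwise, by rescaling, $\int\sigma k=0$ for every band-pass filter $k$. Taking
real and imaginary parts extends this to every complex Schwartz function $k$
with $k^\sharp\in C_c^\infty(\R\setminus\{0\})$. Then
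$\supp\sigma^\sharp\subset\{0\}$, and $\sigma$ is a polynomial.
\end{proof}

\section{Representation of spectral targets}
\label{sec:representation}

We show that Fourier integrals of regular densities are integral networks, and
that they approximate every continuous target. Throughout, fix a band-pass
filter $\rho$ and a symmetric compact set $I\subset\R\setminus\{0\}$ containing
$\supp\rho^\sharp$.

\subsection{The coefficient and its direction average}

\begin{dfn}[Regular densities and their coefficients]
\label{def:regular}
A bounded Borel map $g:\cH\to\cY$ is \emph{regular along rays} if
$\omega\mapsto g(\omega a)$ is smooth near $I$ for each $a$ and, for every
integer $m\ge0$,
\[
 J_m(g):=\int(1+\|a\|)^{m+2}D_m(a)\,\nu_\alpha(\dd a)<\infty,
 \qquad
 D_m(a):=\max_{j\le m}\sup_{\omega\in I}\|\partial_\omega^jg(\omega a)\| .
\]
Its target and its ridgelet coefficient are
\[
 f_g(x)=\int_\cH e^{i\langle x,\xi\rangle}g(\xi)\,\nu_\alpha(\dd\xi),
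 \qquad
 \gamma_g(a,b)=\frac1{2\pi}\int_\R
   \rho^\sharp(-\omega)g(\omega a)e^{i\omega b}\,\dd\omega .
\]
\end{dfn}

Here $D_m$ is Borel, being a countable supremum of limits of Borel functions,
and $\gamma_g$ is Borel as a parameter integral. Applying
\eqref{eq:homogeneity} at any $\omega\in I$ gives
$\int\|g\|\,\dd\nu_\alpha\le|\omega|^\alpha J_0(g)<\infty$. Thus $f_g$ is well
defined, and it is continuous by dominated convergence.

\begin{thm}[Moments and integral representation]
\label{thm:representation}
Let $g$ be regular along rays. For every integer $r\ge0$,
\begin{equation}
 \int(1+\|a\|+|b|)^r\|\gamma_g(a,b)\|\,\dd\lambda_\alpha
 \le C_{\rho,r}J_{r+2}(g)<\infty .
 \label{eq:moments}
\end{equation}
For every continuous $\sigma$ of polynomial growth,
$S_\sigma[\gamma_g\lambda_\alpha]=\pair{\sigma,\rho}\,f_g$ on $\cH$.
\end{thm}

\begin{proof}
The function $\omega\mapsto\rho^\sharp(-\omega)g(\omega a)$ is smooth and
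supported in $I$. Estimating $\gamma_g$ directly for $|b|\le1$, and after $r+2$
integrations by parts for $|b|>1$, gives
\[
 \|\gamma_g(a,b)\|\le C'_{\rho,r}\,D_{r+2}(a)\,(1+|b|)^{-r-2}.
\]
Since $1+\|a\|+|b|\le(1+\|a\|)(1+|b|)$, this proves \eqref{eq:moments}.

For $x\in\cH$ and $t\in\R$, Fubini's theorem, \eqref{eq:homogeneity}, and
\eqref{eq:kernel} give
\begin{equation}
 \begin{split}
 \int_\cH\gamma_g(a,\langle a,x\rangle-t)\,\nu_\alpha(\dd a)
 &=\frac1{2\pi}\int_\R\rho^\sharp(-\omega)e^{-i\omega t}
   \int_\cH g(\omega a)e^{i\langle\omega a,x\rangle}\,\nu_\alpha(\dd a)\,\dd\omega\\
 &=k_\rho(t)f_g(x).
 \end{split}
 \label{eq:average}
\end{equation}
The interchange is justified by the majorant $|\rho^\sharp(-\omega)|D_0(a)$. The
network integral converges absolutely by \eqref{eq:moments}, so we may
substitute $b=\langle a,x\rangle-t$ and integrate over $a$ first. By
\eqref{eq:average} and \eqref{eq:constant},
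\[
 S_\sigma[\gamma_g\lambda_\alpha](x)
 =\int_\R\sigma(t)k_\rho(t)f_g(x)\,\dd t
 =\pair{\sigma,\rho}\,f_g(x).\qedhere
\]
\end{proof}

\subsection{Density of the represented targets}

Let $\cG$ be the linear span of the bumps
$\xi\mapsto v\,\varphi(\|\xi-\xi_0\|^2)$, where $v\in\cY$, $\xi_0\in\cH$, and
$\varphi\in C_c^\infty(\R)$. Its elements are smooth and bounded, with bounded
support.

\begin{lem}[Spectral bumps suffice]
\label{lem:density}
Every $g\in\cG$ is regular along rays. For compact $K\subset\cH$, the functions
$f_g|_K$, $g\in\cG$, are dense in $C(K;\cY)$.
\end{lem}

\begin{proof}
For a bump, $D_m$ vanishes outside a ball because $I$ stays away from zero. On
that ball $D_m$ is bounded, because $\|\omega a-\xi_0\|^2$ is a quadratic in
$\omega$ with bounded coefficients. Lemma~\ref{lem:measure} gives
$J_m<\infty$, and this passes to finite sums.

Let $\mathcal A$ be the closure of the subspace $\{f_g|_K:g\in\cG\}$. Fix $v$
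and $\xi_0$, and take $\varphi\ge0$ supported in $[-\delta^2,\delta^2]$ with
$\varphi(0)>0$. By Lemma~\ref{lem:measure} we can normalize it so that
$\int\varphi(\|\xi-\xi_0\|^2)\,\nu_\alpha(\dd\xi)=1$. The resulting bump
satisfies
\[
 \|f_g(x)-v\,e^{i\langle x,\xi_0\rangle}\|\le\delta\|x\|\|v\| ,
\]
so $v\,e^{i\langle\cdot,\xi_0\rangle}\in\mathcal A$. The characters span a
unital algebra that separates points and is closed under conjugation. By
Stone--Weierstrass, $vu\in\mathcal A$ for all $u\in C(K;\C)$. Hence $\mathcal A$
contains the partial sums of the expansion of any $f\in C(K;\cY)$ in an
orthonormal basis of $\cY$. The norms of the remainders decrease pointwise to
zero, and Dini's theorem gives $f\in\mathcal A$.
\end{proof}

\section{Finite-width approximation}
\label{sec:approximation}

We bound the sampling error by induction on the number of samples. The main
theorem then follows by combining this bound with
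Section~\ref{sec:representation}.

\subsection{The rate by induction on the width}

Only the case $w=0$ of the next lemma is applied to networks. Allowing every
$w$ is what makes the induction work.

\begin{lem}[Maximal deviation with a linear offset]
\label{lem:induction}
Let $T$ be a nonempty finite subset of a separable real Hilbert space $E$, with
$\|z\|\le R$ on $T$. Let $\theta,\theta_1,\theta_2,\dots$ be independent with a
common law $p$. Suppose that $\psi_\theta(z)$, $z\in T$, are integrable real
functions of $\theta$, and that $u_1,u_2\in L^2(p;E)$ satisfy
\begin{equation}
 \psi_\theta(z)-\psi_\theta(z')
 \le|\langle u_1(\theta),z-z'\rangle|+|\langle u_2(\theta),z-z'\rangle|
 \qquad(z,z'\in T).
 \label{eq:increment}
\end{equation}
Put $m(z)=\EE\psi_\theta(z)$ and $\kappa=8\,\EE(\|u_1\|^2+\|u_2\|^2)$. Then, for
all $n\ge0$ and $w\in E$,
\begin{equation}
 U_n(w):=\EE\max_{z\in T}
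 \Bigl[\langle w,z\rangle+\sum_{j=1}^n\bigl(\psi_{\theta_j}(z)-m(z)\bigr)\Bigr]
 \le R\sqrt{\|w\|^2+n\kappa}.
 \label{eq:potential}
\end{equation}
\end{lem}

\begin{proof}
For $n=0$ this is the Cauchy--Schwarz inequality. Assume it for $n$ and all $w$.
Fix $w$ and $\theta_1,\dots,\theta_n$, call the bracket in \eqref{eq:potential}
$F(z)$, and regard $\theta$ as the next sample. Let $\zeta=\zeta(\theta)$ be the
first maximizer of $F+\psi_\theta-m$ in a fixed ordering of $T$. Let $\zeta'$
have the law of $\zeta$ and be independent of $\theta$. Then
\[
 \EE F(\zeta)=\EE F(\zeta'),
 \qquad
 \EE m(\zeta)=\EE m(\zeta')=\EE\psi_\theta(\zeta').
\]
With $u_i=u_i(\theta)$, these identities and \eqref{eq:increment} give
\begin{align*}
 \EE\max_T(F+\psi_\theta-m)
 &=\EE\Bigl[\frac{F(\zeta)+F(\zeta')}2+\psi_\theta(\zeta)-\psi_\theta(\zeta')\Bigr]\\
 &\le\frac14\sum_{i=1}^2
   \EE\bigl[F(\zeta)+F(\zeta')+4|\langle u_i,\zeta-\zeta'\rangle|\bigr]\\
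 &\le\frac14\sum_{i=1}^2
   \EE\Bigl[\max_T\bigl(F+4\langle u_i,\cdot\rangle\bigr)
           +\max_T\bigl(F-4\langle u_i,\cdot\rangle\bigr)\Bigr].
\end{align*}
For the last step, test the first maximum at whichever of $\zeta,\zeta'$ has the
larger inner product with $u_i$, and the second maximum at the other point.

Now average over $\theta_1,\dots,\theta_n$, which are independent of $\theta$.
The induction hypothesis, concavity of the square root, and the parallelogram
law yield
\begin{align*}
 U_{n+1}(w)\le\frac14\sum_{i,\pm}\EE\,U_n(w\pm4u_i)
 &\le R\Bigl(\frac14\sum_{i,\pm}\EE\|w\pm4u_i\|^2+n\kappa\Bigr)^{1/2}\\
 &=R\sqrt{\|w\|^2+(n+1)\kappa}.\qedhere
\end{align*}
\end{proof}

\begin{thm}[Uniform Hilbert-valued sampling bound]
\label{thm:rate}
Let $\sigma:\R\to\R$ be globally Lipschitz, and let $\Gamma$ be as in
Definition~\ref{def:sampled} with $M_2<\infty$. For a nonempty bounded set
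$K\subset\cH$, put $R_K=\sup_{x\in K}\sqrt{\|x\|^2+1}$. Then, for $N\ge1$,
\[
 \EE\|f_N-S_\sigma[\Gamma]\|_K
 \le\frac{4V}{\sqrt N}\bigl(|\sigma(0)|+\sqrt2\,\Lip(\sigma)R_KM_2\bigr).
\]
\end{thm}

\begin{proof}
Assume $V>0$ and put $L=\Lip(\sigma)R_K$. Give $\cY$ the real inner product
$\re\langle\cdot,\cdot\rangle$, and in $E=(\cH\oplus\R)\oplus\cY$ consider the set
\[
 T_\infty=\bigl\{(q,y):q=(x,-1)/R_K,\ x\in K,\ \|y\|\le1\bigr\}.
\]
Its points have $\|q\|\le1$, hence norm at most $\sqrt2$. For
$\theta=(a,b)\in\cH\oplus\R$, define
\begin{gather*}
 \psi_\theta(q,y)=\sigma(R_K\langle\theta,q\rangle)\,\re\langle h(\theta),y\rangle,\\
 u_1(\theta)=(L\theta,\,0),\qquad
 u_2(\theta)=\bigl(0,\,(|\sigma(0)|+L\|\theta\|)\,h(\theta)\bigr).
\end{gather*}
The two factors of $\psi_\theta$ are bounded in absolute value by
$|\sigma(0)|+L\|\theta\|$ and by $1$. Changing one factor at a time gives
\eqref{eq:increment} on $T_\infty$. Also $\|u_1\|_{L^2(p)}=LM_2$ and
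$\|u_2\|_{L^2(p)}\le|\sigma(0)|+LM_2$. For each nonempty finite
$T\subset T_\infty$, Lemma~\ref{lem:induction} with $w=0$ and the triangle
inequality in $\R^2$ give
\begin{align*}
 \EE\max_T\sum_{j=1}^N(\psi_{\theta_j}-m)
 &\le4\sqrt N\bigl((LM_2)^2+(|\sigma(0)|+LM_2)^2\bigr)^{1/2}\\
 &\le4\sqrt N\bigl(|\sigma(0)|+\sqrt2\,LM_2\bigr).
\end{align*}
At $(q,y)$ the sum equals $(N/V)\re\langle f_N(x)-S_\sigma[\Gamma](x),y\rangle$.
This function is continuous, since $S_\sigma[\Gamma]$ is Lipschitz, and its
supremum over $T_\infty$ is $(N/V)\|f_N-S_\sigma[\Gamma]\|_K$. Let $T$ increase
to a countable dense subset of $T_\infty$, starting from a point with $y=0$.
The maxima are then nonnegative, and monotone convergence finishes the proof.
\end{proof}

\subsection{The universality theorem}

The following is \cite[Theorem~6.8]{SGXII}, including its vector-valued form.
The second term in \textup{(iii)} is at most the term
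$8VN^{-1/2}(|\sigma(0)|+\Lip(\sigma)R_KM_2)$ stated there.

\begin{thm}[Constructive universal approximation]
\label{thm:main}
Let $\sigma:\R\to\R$ be a continuous non-polynomial function of polynomial
growth. Band-pass filters with $\pair{\sigma,\rho}=1$ exist; let $\rho$ be any of
them. For every continuous $f:\cH\to\cY$, nonempty compact $K\subset\cH$, and
$\eps>0$, there is a smooth density $g$ with bounded support, regular along
rays, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\|f-f_g\|_K<\eps$.
\item $f_g=S_\sigma[\gamma_g\lambda_\alpha]$, and $\gamma_g\lambda_\alpha$ has
finite variation and finite moments of every order.
\item If $\sigma$ is globally Lipschitz, then for every $N\ge1$ the network
sampled from $\Gamma=\gamma_g\lambda_\alpha$ satisfies
\[
 \EE\|f-f_N\|_K
 \le\eps+\frac{4V}{\sqrt N}\bigl(|\sigma(0)|+\sqrt2\,\Lip(\sigma)R_KM_2\bigr),
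\]
and some deterministic network of width $N$ obeys the same bound.
\end{enumerate}
Moreover, whether or not $\sigma$ is Lipschitz, finite-width networks are dense
in $C(\cH;\cY)$ for uniform convergence on compact sets.
\end{thm}

\begin{proof}
The filter exists by Lemma~\ref{lem:filter}. Lemma~\ref{lem:density} provides
$g\in\cG$ satisfying (i), and Theorem~\ref{thm:representation} gives (ii). In
particular $M_2<\infty$, so Theorem~\ref{thm:rate} and the triangle inequality
give the bound in (iii). Some realization of $f_N$ has error no larger than the
mean.

For the last assertion, consider the map
$(a,b)\mapsto\gamma_g(a,b)\sigma(\langle a,\cdot\rangle-b)$ from the separable
space $\cH\times\R$ to $C(K;\cY)$. It is continuous, because $g$ is bounded and
continuous and $\sigma$ is uniformly continuous on bounded intervals. Its norm
is $\lambda_\alpha$-integrable by \eqref{eq:moments}. Its Bochner integral,
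which is $f_g|_K$ by (ii), therefore lies in the closed linear span of its
values. These values are single neurons, so (i) completes the proof.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We close by recording what has been removed from the original argument and
which hypotheses the new one uses.

\paragraph{Comparison of the proofs.}
Identity \eqref{eq:average} replaces the finite-order estimate for
$\sigma^\sharp$, the Banach space of test functions, the appeal to Pettis'
theorem, and the separate vector-valued extension in
\cite[Theorems~4.5(iii) and~4.11]{SGXII}. It needs no Sobolev space, Fourier
uniqueness, or $L^2$ theory of the coefficient. Lemma~\ref{lem:induction}
replaces symmetrization in $C(K;\cY)$, the comparison inequality
\cite[Lemma~6.4]{SGXII} with its two-term Khintchine estimate, and the ensuing
bounds on Rademacher sums. Since it concerns finitely many real variables, the
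rate requires no discussion of measurability in function spaces.

\paragraph{Hypotheses and limitations.}
The Gaussian construction enters only through Lemma~\ref{lem:measure}. Hence
Theorem~\ref{thm:main} holds for every direction measure that satisfies
\eqref{eq:homogeneity} and gives positive finite mass to balls. The sampling
bound needs only boundedness of $K$. As in \cite{SGXII}, the constants $V$ and
$M_2$ depend on the chosen density $g$, and we give no estimate of their growth
as $\eps\to0$.

\end{document}
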